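# Label Noise: The Exact Irreducible Error, and When Ignorance Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the irreducible error of $K$-class classification under instance-dependent label noise, in the relative signal strength model of Zhu, Zhang, Gangrade and Scott. When the relative signal exceeds $\kappa$ outside a set of mass $\epsilon$, their bounds place this error between $(1-1/K)\epsilon$ and $\epsilon$. We prove that, on an infinite feature space, it equals $\epsilon$ up to the threshold $\epsilon_c=(K-1)/(K-1+\max\{1,\kappa\})$. Beyond the threshold, uniform guessing is exactly minimax. Below it, the second term of the minimax risk has order $\kappa^{-1}\sqrt{\theta V/n}$ for large $n$, with universal constants. Here $V$ is the Natarajan dimension and $\theta$ measures the distance to the threshold. Noise Ignorant Empirical Risk Minimization (NI-ERM) attains this order when $\theta$ is bounded away from zero, with no $\log n$ or $\log K$ in its leading term. Near the threshold it can lose an unbounded factor, which a hedged version recovers. We also determine the minimax rate under the smooth relative signal margin condition.

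## 1 Introduction

A learner faced with label noise observes features $X$ with corrupted labels $\widetilde Y$, and is evaluated against clean labels $Y$. If the corruption may depend on $X$, part of the excess risk persists at every sample size. We ask how large that part is, and how quickly the rest can be removed.

Zhu et al. (2024) study these questions through the *relative signal strength* (RSS). For problems whose RSS exceeds $\kappa$ outside a set of mass $\epsilon$, their main theorems bound the minimax excess risk below and above by
$$
\frac{K-1}{K}\,\epsilon+\Omega\Big(\frac1\kappa\sqrt{\frac1n}\Big)
\qquad\text{and}\qquad
\epsilon+\tilde{\mathcal O}\Big(\frac1\kappa\sqrt{\frac Vn}\Big).
$$
The upper bound is for NI-ERM, which treats the noisy labels as clean. The difference between the bounds does not vanish with $n$, and for two classes it is a factor of two.

This paper sharpens both terms.

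1. We find the limit of the minimax risk for every class of finite Natarajan dimension (Corollary 1). For $0<\epsilon<1$ it is strictly larger than $(1-1/K)\epsilon$.
2. We improve the guarantee for NI-ERM to $\epsilon+\mathcal O(\kappa^{-1}(\sqrt{V/n}+V\log K/n))$ (Theorem 2).
3. We find the second term as a joint function of $\epsilon,\kappa,K,V$ and $n$ (Corollary 2). The bounds match up to universal constants outside an explicit window of sample sizes, and up to the square root of a logarithm inside it.
4. We prove matching bounds under the smooth relative signal margin condition, for which Zhu et al. give only an upper bound (Theorem 4).

## 2 Literature review

Instance-dependent label noise is a case of posterior drift (Scott, 2019). Cannings et al. (2020) and Cai and Wei (2021) obtain rates when the clean and noisy Bayes classifiers coincide. For binary labels with bounded flip probabilities, Im and Grigas (2023) identify the irreducible error up to a constant factor. The closest work is Zhu et al. (2024), from which we take the model, the smooth margin condition and Lemma 1. They attribute their $1/K$ gap to the fact that the learner in their lower bound knows the low signal region. Our construction conceals that region.

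For multiclass ERM, uniform convergence gives excess risk $\mathcal O(\sqrt{V\log K/n})$ (Ben-David et al., 1995; Daniely et al., 2015). Specially designed learners attain $\tilde{\mathcal O}(\sqrt{V/n}+d_{\rm DS}/n)$, where $d_{\rm DS}$ is the DS dimension (Cohen et al., 2025; Pabbaraju, 2026; Li et al., 2026). Those bounds have a better lower-order term than Theorem 2 when $K$ is very large, but carry logarithms in the leading term. Theorem 2 holds for every ERM, and uses the assumption that the class contains the noisy Bayes classifier. Its counting argument adapts Alon et al. (1997) and Mendelson and Vershynin (2003). Related covering and chaining arguments for partial concept classes appear in Alon et al. (2026) and Zou (2026). Short label lists are also used by Cohen et al., and offset processes by Liang et al. (2015).

Randomized prediction is known to help against adversarial corruption (Cesa-Bianchi et al., 1999; Blanc, 2026). Our hedged rule borrows an idea of Bousquet and Zhivotovskiy (2021), who abstain where nearly optimal classifiers disagree.

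## 3 Problem statement

*Notation.* The labels are $1,\dots,K$, with $K\ge2$. The feature space $\mathcal X$ is infinite and its singletons are measurable. The vector $e_j$ is the point mass at label $j$, and $\mathbf u$ is the uniform distribution on labels. Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences. As usual, suprema and selections over function classes are assumed measurable.

A label noise problem is a triple $(P_X,\eta,\tilde\eta)$, where $\eta(x)$ and $\tilde\eta(x)$ are the laws of $Y$ and $\widetilde Y$ given $X=x$. Define the gaps
$$
\Delta_j(x)=\max_i\eta_i(x)-\eta_j(x),\qquad \tilde\Delta_j(x)=\max_i\tilde\eta_i(x)-\tilde\eta_j(x).
$$
The clean and noisy excess risks of a classifier $f$ are $\mathcal E(f)=\mathbb E\,\Delta_{f(X)}(X)$ and $\tilde{\mathcal E}(f)=\mathbb E\,\tilde\Delta_{f(X)}(X)$. A learning rule $\hat f$ receives $n$ independent copies of $(X,\widetilde Y)$. It may randomize, and its output need not lie in any given class.

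A class $\mathcal F$ *shatters* a finite set if two distinct labels can be fixed at each point so that $\mathcal F$ realizes every choice between them. The Natarajan dimension is the largest size of a shattered set. Throughout, $\mathcal F$ has Natarajan dimension $1\le V<\infty$. NI-ERM returns any minimizer over $\mathcal F$ of the empirical noisy error $\hat R(f)=\frac1n\sum_i\mathbf 1\{f(X_i)\ne\widetilde Y_i\}$.

## 4 Relative signal strength

**Definition 1 (Zhu et al., 2024).** The RSS at $x$ is $\mathcal M(x)=\min_j\tilde\Delta_j(x)/\Delta_j(x)$, where a ratio with zero denominator is $+\infty$. Write $\mathcal A_\kappa=\{x:\mathcal M(x)>\kappa\}$.

### 4.1 Model class

Fix $\epsilon\in[0,1)$ and $\kappa>0$. Let $\Pi_{\mathcal F}(\epsilon,\kappa)$ consist of the problems for which $P_X(\mathcal A_\kappa)\ge1-\epsilon$ and $\mathcal F$ contains a noisy Bayes classifier $f_0$. These are the hypotheses of the upper bound of Zhu et al. The minimax risk is
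$$
\mathfrak R_n(\mathcal F)=\inf_{\hat f}\ \sup_{\Pi_{\mathcal F}(\epsilon,\kappa)}\mathbb E\,\mathcal E(\hat f).
$$

### 4.2 The threshold

Our bounds involve four quantities:
$$
\lambda=\min\Big\{1,\frac1\kappa\Big\},\qquad h=(1-\epsilon)\kappa\lambda,
$$
$$
\rho=\frac{K-1}{K}\big(\epsilon+(1-\epsilon)\lambda\big),\qquad
\theta=1-\frac{\epsilon}{(K-1)\lambda(1-\epsilon)}.
$$

**Proposition 1.** Uniform guessing has excess risk at most $\rho$ on $\Pi_{\mathcal F}(\epsilon,\kappa)$.

*Proof.* At each point one clean gap is zero. The others are at most $\lambda$ on $\mathcal A_\kappa$, and at most $1$ elsewhere. ∎

Direct calculation gives
$$
\rho-\epsilon=\frac{K-1}{K}\cdot\frac{h\theta}{\kappa}. \tag{1}
$$
Thus the conditions $\rho>\epsilon$, $\theta>0$ and $\epsilon<\epsilon_c=(K-1)/(K-1+\max\{1,\kappa\})$ are equivalent.

## 5 Upper and lower bounds

### 5.1 Minimax lower bound

Partition $\mathcal X$ into infinite measurable sets $B_0,\dots,B_V$. The *block class* $\mathcal F_V$ consists of the classifiers that equal $1$ on $B_0$ and take a constant value in $\{1,2\}$ on each other block. Its Natarajan dimension is $V$.

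**Theorem 1 (Minimax Lower Bound).** Let $n\ge1$.

(a) Every class satisfies $\mathfrak R_n(\mathcal F)\ge\min\{\epsilon,\rho\}$.

(b) If $\theta>0$, then
$$
\mathfrak R_n(\mathcal F_V)\ge\epsilon+\frac{\psi_n}{48},\qquad\text{where}\quad \psi_n=\frac1\kappa\min\Big\{h\theta,\ \sqrt{\frac{\theta V}{n}}\Big\}.
$$

(c) If $\theta>0$ and $\epsilon\le3/4$, then every class with $V>8\log K$ satisfies $\mathfrak R_n(\mathcal F)\ge\epsilon+\psi_n/96$.

The proof, in Appendix A.1, scatters the low signal points among high signal points that carry the same noisy label. A rule that randomizes on the former must also randomize on the latter. When $\theta>0$, this costs more than it saves.

### 5.2 Upper bound

We start from a known inequality. It follows by using $\Delta_j\le\tilde\Delta_j/\kappa$ on $\mathcal A_\kappa$ and $\Delta_j\le1$ elsewhere.

**Lemma 1 (Zhu et al., 2024).** For all $f$ and $\kappa>0$, $\ \mathcal E(f)\le P_X(\mathcal X\setminus\mathcal A_\kappa)+\tilde{\mathcal E}(f)/\kappa$.

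**Theorem 2 (Upper Bound for NI-ERM).** If $\mathcal F$ contains a noisy Bayes classifier, then every NI-ERM satisfies $\mathbb E\,\tilde{\mathcal E}(\hat f)\le C(\sqrt{V/n}+V\log K/n)$. Consequently, on $\Pi_{\mathcal F}(\epsilon,\kappa)$,
$$
\mathbb E\,\mathcal E(\hat f)\le\epsilon+\frac C\kappa\Big(\sqrt{\frac Vn}+\frac{V\log K}{n}\Big).
$$

The proof is in Appendix A.2. Its main step shows that the classifiers of noisy excess risk at most $u/8$ have $u$-packing numbers bounded independently of $K$. Some dependence on $K$ must remain in the theorem: for $V=1$, a badly chosen ERM can incur error of order $\log K/n$ even without noise (Daniely et al., 2015).

Proposition 1, Theorem 1(a) and Theorem 2 together give the irreducible error.

**Corollary 1 (Exact Irreducible Error).** For every class $\mathcal F$,
$$
\lim_{n\to\infty}\mathfrak R_n(\mathcal F)=\min\{\epsilon,\rho\}.
$$
If $\epsilon\ge\epsilon_c$, then $\mathfrak R_n(\mathcal F)=\rho$ for every $n$.

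**Example 1.** For $K=2$, $\kappa\le1$ and $\epsilon=0.2$, the earlier bounds place the limit in $[0.1,0.2]$. It equals $0.2$.

**Example 2.** For $K=2$, $\kappa=4$ and $\epsilon=0.5$, they place it in $[0.25,0.5]$. It equals $0.3125$, so neither earlier bound is sharp.

### 5.3 Upper bound near the threshold

If $\theta\ge1/2$, Theorems 1(b) and 2 match up to universal constants once $n\ge V\max\{h^{-2},\log^2K\}$. As $\theta\downarrow0$ they separate. The next result, also proved in Appendix A.1, shows that a better analysis of NI-ERM cannot repair this.

**Proposition 2.** Every rule with values in $\mathcal F_V$ has worst-case expected excess risk over $\Pi_{\mathcal F_V}(\epsilon,\kappa)$ at least
$$
\epsilon+\frac1{24\kappa}\min\Big\{h,\sqrt{\frac{(1-\epsilon)V}{n}}\Big\}.
$$

We therefore modify the rule. Suppose $\theta>0$ and $n\ge V$, and put
$$
L=\frac Vn\log\frac{eKn}{V},\qquad r=\frac h{640},\qquad \gamma=\frac{C_0L}{r^2},\qquad \xi=\frac{(K-1)\lambda(1-\epsilon)}2,
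$$
where $C_0$ is a sufficiently large universal constant.

A *candidate of order* $T\ge1$ is a pair $(f,g)$ formed from $f,g_1,\dots,g_T\in\mathcal F$. The value $g(x)$ is the first of $g_1(x),\dots,g_T(x)$ that differs from $f(x)$, or $f(x)$ if none does. Let $\hat\mu$ be the fraction of sample points at which $f\ne g$, and write $\hat{\mathcal E}(\cdot)=\hat R(\cdot)-\min_{\mathcal F}\hat R$.

**Definition 2 (Hedged NI-ERM).**

1. Accept a candidate of order $T$ if $\hat\mu\ge\max\{8\theta,T\gamma/2\}$ and $\hat{\mathcal E}(f)+\hat{\mathcal E}(g)\le6r\hat\mu$.
2. If no candidate is accepted, return NI-ERM.
3. Otherwise take an accepted candidate with the largest $\hat\mu$ and return the predictor $H_{f,g}$. At $x$, it guesses uniformly with probability $\frac12(1+\xi\mathbf 1\{f(x)\ne g(x)\})$, and otherwise predicts $f(x)$.

Step 3 can occur only if $\theta\le1/8$, and then $\xi<1$ (Lemma 6).

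**Theorem 3 (Upper Bound for Hedged NI-ERM).** If $\theta>0$ and $n\ge V$, then on $\Pi_{\mathcal F}(\epsilon,\kappa)$ the hedged rule satisfies
$$
\mathbb E\,\mathcal E(\hat f)\le\epsilon+\frac C\kappa\Big(\sqrt{\frac{\theta V}n}+\frac{V\log(eKn/V)}{hn}\Big).
$$

The proof in Appendix A.3 has two cases. If the region of ambiguous noisy labels has mass $\mathcal O(\theta)$, NI-ERM already converges at the stated rate. If it is larger, the rule detects this, and hedging brings the excess risk down to $\epsilon$.

**Corollary 2 (Minimax Rate).** Let $\theta>0$, and take the supremum below over classes of Natarajan dimension $V$. Unless $1<\theta h^2n/V<\log^2(eKn/V)$,
$$
\epsilon+\frac{\psi_n}{48}\ \le\ \sup_{\mathcal F}\mathfrak R_n(\mathcal F)\ \le\ \epsilon+C\psi_n .
$$
Inside that window, the same holds with $C$ replaced by $C\sqrt{\log(eKn/V)}$.

*Proof.* The lower bound is Theorem 1(b). If $\theta h^2n/V\le1$, then $\psi_n=h\theta/\kappa$, and Proposition 1 and (1) apply. Otherwise $n>V$ and $\psi_n=\kappa^{-1}\sqrt{\theta V/n}$. Above the window, $L/h\le\sqrt{\theta V/n}$, so Theorem 3 suffices. Inside it, take the better of the two upper bounds and use $\min\{h\theta,L/h\}\le\sqrt{\theta L}$. ∎

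By Theorem 1(c), the same rate holds for each individual class when $V>8\log K$ and $\epsilon\le3/4$. For $K=2$ we have $\epsilon_c\le1/2$. Proposition 2 then shows that, for large $n$, the second term of NI-ERM on $\mathcal F_V$ exceeds the optimal one by a factor of order $\theta^{-1/2}$.

### 5.4 The smooth margin condition

Fix $\alpha,C_\alpha>0$. The smooth relative signal margin condition of Zhu et al. requires
$$
P_X(\mathcal M\le\kappa)\le\epsilon+C_\alpha\kappa^\alpha\qquad\text{for all }\kappa>0.
$$
Let $\mathfrak R_n'(\mathcal F)$ be the minimax risk over such problems with a noisy Bayes classifier in $\mathcal F$. They bound it by $\epsilon+\tilde{\mathcal O}(n^{-\alpha/(2+2\alpha)})$. Set
$$
\Gamma=\int_0^{1-\epsilon}\min\{1,(C_\alpha/s)^{1/\alpha}\}\,ds .
$$

**Theorem 4 (Minimax Rate under the Smooth Margin Condition).**

(a) If $\epsilon\ge(K-1)\Gamma$, then $\mathfrak R'_n(\mathcal F)=\frac{K-1}K(\epsilon+\Gamma)$ for all $\mathcal F$ and $n$.

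(b) Otherwise, there are $c_1,c_2>0$, depending only on $\epsilon,\alpha,C_\alpha,K$, such that for all $n\ge V$,
$$
\epsilon+c_1\Big(\frac Vn\Big)^{\frac{\alpha}{2+2\alpha}}\le\sup_{\mathcal F}\mathfrak R'_n(\mathcal F)\le\epsilon+c_2\Big(\frac Vn\Big)^{\frac{\alpha}{2+2\alpha}} .
$$
NI-ERM attains the upper bound.

The proof is in Appendix A.4.

## 6 Conclusions

The minimax risk in the RSS model has three regimes. Well below $\epsilon_c$, NI-ERM attains the exact irreducible error and the optimal order of the second term. Just below $\epsilon_c$, it still attains the irreducible error, but hedging can converge faster. From $\epsilon_c$ on, the data do not improve the worst-case risk at all.

A factor $\sqrt{\log(eKn/V)}$ remains unresolved inside the window of Corollary 2. The hedged rule also needs $\epsilon$ and $\kappa$, and we make no claim about its computational cost.

## A Appendix: proofs

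### A.1 Proof of lower bounds: Theorem 1 and Proposition 2

It suffices to construct problems with $P_X(\mathcal M\ge\kappa)\ge1-\epsilon$. Indeed, replacing $\eta$ by $(1-\delta)\eta+\delta\mathbf u$ leaves the data unchanged and multiplies every clean gap by $1-\delta$. This makes the RSS inequality strict, and we then let $\delta\downarrow0$.

**Block constructions.** Take disjoint blocks $B_0,\dots,B_v$ and a parameter $b\in\{1,2\}^v$. Each block has finitely many *types*. A type specifies a mass, a clean posterior and a noisy posterior. The masses sum to one over all blocks and do not depend on $b$. The posteriors in block $t\ge1$ depend only on $b_t$, and those in block $0$ are fixed. Each block is either infinite, or a single point with a single type.

A *placement* assigns to the types disjoint finite subsets of their blocks, and spreads the mass of each type uniformly over its subset. This defines a label noise problem. The *cost* $c_t(j)$ is the sum, over the types of block $t$, of the mass times the clean gap of label $j$.

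**Lemma 2.** Suppose that $c_0(j)\ge m_0$ for all $j$, and that each block $t\ge1$ satisfies the following.

- Its mass is $\mu/v$.
- Its average noisy posterior is $\frac{1+a}2e_{b_t}+\frac{1-a}2e_{3-b_t}$, where $0\le a\le\sqrt{v/(8n\mu)}$.
- For all $j$, $\ c_t(j)\ge(m_1+w\mathbf 1\{j\ne b_t\})/v$, where $w\ge0$.

Then, for every rule, the supremum of $\mathbb E\,\mathcal E(\hat f)$ over $b$ and placements is at least $m_0+m_1+w/4$. For $v=0$ it is at least $m_0$.

*Proof.* Let $b$ be uniform. First consider a reduced problem. The learner sees only the block index and noisy label of each observation, chooses a label $j_t$ for each block, and pays $\sum_tc_t(j_t)$.

We use Assouad's argument. If $b$ and $b'$ differ only in coordinate $t$, the laws of one reduced observation have Hellinger affinity
$$
1-\frac\mu v\big(1-\sqrt{1-a^2}\big)\ge1-\frac{\mu a^2}v.
$$
The squared total variation distance between the sample laws is therefore at most $1-(1-\mu a^2/v)^{2n}\le2n\mu a^2/v\le1/4$. Hence $\mathbb P(j_t\ne b_t)\ge1/4$. Every randomized rule for the reduced problem pays at least $m_0+m_1+w/4$ on average.

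Now fix a large $N$. In each infinite block with $S$ types, fix $SN$ points. Match them by an independent uniformly random bijection with the pairs (type, index in $\{1,\dots,N\}$). This gives a random placement.

Generate the sample and one test point as follows. Given $b$, draw independent triples $(t_i,s_i,\widetilde Y_i)$ of block, type and noisy label, for $i\le n+1$. Independently draw uniform indices $U_i\in\{1,\dots,N\}$. Let $X_i$ be the point of $B_{t_i}$ matched with $(s_i,U_i)$, or its only point if it is a singleton.

The event that the $U_i$ are distinct is independent of $b$ and the triples, and has probability at least $1-(n+1)^2/N$. Condition on this event, on $b$ and on the triples. Within each infinite block, the $X_i$ are then sampled uniformly without replacement from the fixed points. Their law depends only on $t_1,\dots,t_{n+1}$.

On this event, $\hat f(X_{n+1})$ is thus a randomized function of $(t_i,\widetilde Y_i)_{i\le n}$ and $t_{n+1}$, which is a rule for the reduced problem. Gaps are nonnegative, so the average excess risk is at least $(1-(n+1)^2/N)(m_0+m_1+w/4)$. Let $N\to\infty$. ∎

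**The block $B_0$.** Give all its types the noisy posterior $e_1$. Its *good* types have $\eta=ye_1+(1-y)\mathbf u$ with $y\in[0,1]$, and so have RSS $1/y$. Let $\sigma$ be the sum of mass times $y$ over the good types. Its *bad* types have $\eta=e_j$ and mass $\beta_j$, with $\sum_j\beta_j=\beta$.

**Lemma 3.** Given $\beta$ and $\sigma$, the $\beta_j$ can be chosen so that $c_0(j)\ge\min\{\beta,\frac{K-1}K(\beta+\sigma)\}$ for all $j$. This minimum is $\beta$ when $\beta\le(K-1)\sigma$.

*Proof.* We have $c_0(j)=\beta-\beta_j+\sigma\mathbf 1\{j\ne1\}$. If $\beta\le(K-1)\sigma$, take $\beta_1=0$ and $\beta_j=\beta/(K-1)$ for $j\neq1$. Otherwise take $\beta_j=(\beta+\sigma)/K-\sigma\mathbf 1\{j=1\}$, which is nonnegative. ∎

**Proof of Theorem 1(a).** Any $f\in\mathcal F$ is constant on some infinite set $B_0$. Call its value there label $1$. Take $v=0$, bad mass $\epsilon$, and good mass $1-\epsilon$ with $y=\lambda$. The good type has RSS $1/\lambda\ge\kappa$, and $f$ is a noisy Bayes classifier. Lemmas 2 and 3 give $\min\{\epsilon,\rho\}$. ∎

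**Proof of Theorem 1(b).** Let $v=V$ and
$$
\mu=\frac\theta4,\qquad q=\min\{1,4(1-\epsilon)\},\qquad a=\min\Big\{q\kappa\lambda,\sqrt{\frac v{8n\mu}}\Big\},\qquad z=\frac a{q\kappa\lambda}\le1 .
$$
Each block $t\ge1$ has mass $\mu/v$. A fraction $q$ of it has the good type
$$
\tilde\eta=\tfrac{1+\kappa\lambda z}2e_{b_t}+\tfrac{1-\kappa\lambda z}2e_{3-b_t},\qquad
\eta=\lambda\big(\tfrac{1+z}2e_{b_t}+\tfrac{1-z}2e_{3-b_t}\big)+(1-\lambda)\mathbf u .
$$
The ratio of gaps is $\kappa$ at label $3-b_t$. At labels $j\ge3$ it is $(1+\kappa\lambda z)/(\lambda+\lambda z)\ge\kappa$, because $\kappa\lambda\le1$. So this type has RSS $\kappa$.

If $q<1$, then $\epsilon>3/4$, and $\theta>0$ forces $K>4$. In that case split the remaining fraction $1-q$ equally among bad types with $\tilde\eta=(e_1+e_2)/2$ and $\eta=e_j$, for $j=3,\dots,K$. We then have
$$
\frac{q\lambda}2=2(1-\epsilon)\lambda>\frac{2\epsilon}{K-1}\ge\frac{\epsilon}{K-2}\ge\frac{1-q}{K-2}.
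$$

Per unit mass of the block, label $b_t$ costs $1-q$ and label $3-b_t$ costs $1-q+q\lambda z$. A label $j\ge3$, if there is one, costs
$$
1-q-\frac{1-q}{K-2}+\frac{q\lambda(1+z)}2\ \ge\ 1-q+\frac{q\lambda z}2 .
$$
So Lemma 2 applies with $m_1=(1-q)\mu$ and $w=\mu q\lambda z/2=\mu a/(2\kappa)$.

Give $B_0$ bad mass $\beta=\epsilon-(1-q)\mu\ge0$, and good mass $1-\epsilon-q\mu$ with $y=\lambda$. Since $q\mu\le(1-\epsilon)\theta$,
$$
(K-1)\sigma\ge(K-1)\lambda(1-\epsilon)(1-\theta)=\epsilon\ge\beta .
$$
Lemma 3 gives $m_0=\beta$.

The total bad mass is $\epsilon$, and the member of $\mathcal F_V$ with values $b_t$ is a noisy Bayes classifier. Using $q\ge1-\epsilon$, we conclude that
$$
\mathfrak R_n(\mathcal F_V)\ge\epsilon+\frac{\mu a}{8\kappa}\ge\epsilon+\frac1{8\kappa}\min\Big\{\frac{h\theta}4,\sqrt{\frac{\theta v}{32n}}\Big\}\ge\epsilon+\frac{\psi_n}{48}.\qquad∎
$$

**Proof of Theorem 1(c).** Take $2^V$ members of $\mathcal F$ that shatter $V$ points. These functions have only finitely many joint values, so they are all constant on some infinite set $B_0$ avoiding the $V$ points. At least $2^V/K$ of them share the same value on $B_0$. Hoeffding's inequality gives
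$$
\sum_{i\le V/4}\binom Vi\le2^Ve^{-V/8}<2^V/K.
$$
By Sauer's lemma, this subfamily shatters $v>V/4$ of the points.

Use those points as singleton blocks, renaming the labels separately in each block. Since $\epsilon\le3/4$, we have $q=1$, so each singleton needs only one type. The proof of (b) applies with this $v$ and loses at most a factor of two. ∎

**Proof of Proposition 2.** Use one point from each block of $\mathcal F_V$. For $t\ge1$, use the construction in (b) with $q=1$ and $\mu=1-\epsilon$. Give the point of $B_0$ mass $\epsilon$, with $\tilde\eta=e_1$ and $\eta=\mathbf u$. Lemma 2 gives worst-case excess risk at least
$$
\frac{\mu a}{8\kappa}\ge\frac1{24\kappa}\min\Big\{h,\sqrt{\frac{(1-\epsilon)V}n}\Big\}.
$$
Now change $\eta$ at the point of $B_0$ to $e_2$. The data are unaffected, and the problem remains in the model. The rule predicts $1$ there, so its excess risk increases by exactly $\epsilon$. ∎

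### A.2 Proof of upper bound: Theorem 2

Let $P$ be the law of $(X,\widetilde Y)$ and $P_n$ the empirical law. Put $\ell_f(x,y)=\mathbf 1\{f(x)\ne y\}-\mathbf 1\{f_0(x)\ne y\}$, so that $P\ell_f=\tilde{\mathcal E}(f)$. Define the pseudometric
$$
d(f,g)=P|\ell_f-\ell_g|=\mathbb E\Big[\big(\tilde\eta_{f(X)}(X)+\tilde\eta_{g(X)}(X)\big)\mathbf 1\{f(X)\ne g(X)\}\Big].
$$
We use three standard facts.

**(F1)** (Haussler and Long, 1995.) The class $\mathcal F$ has at most $\sum_{i\le V}\binom mi\binom K2^i$ patterns on $m$ points. For $n\ge V$ it therefore has at most $e^{2nL}$ patterns on $2n$ points, where $L=\frac Vn\log\frac{eKn}V$.

**(F2)** (Boucheron et al., 2005, Theorem 5.1.) Consider a $\{0,1\}$-valued class with at most $S$ patterns on any $2n$ points, and let $\Lambda=\log(4S/\delta)/n$. Each of the bounds
$$
P\phi-P_n\phi\le2\sqrt{\Lambda P\phi},\qquad P_n\phi-P\phi\le2\sqrt{\Lambda P_n\phi}
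$$
holds uniformly over the class with probability at least $1-\delta$.

By the AM–GM inequality, the two bounds imply $|(P-P_n)\phi|\le aP\phi+4\Lambda/a$ for $a\in(0,1]$. Apply this to the positive and negative parts of a $\{-1,0,1\}$-valued class with at most $S$ patterns. With probability at least $1-\delta$, every $\phi$ in that class satisfies
$$
|(P-P_n)\phi|\le aP|\phi|+\frac{8\log(16S/\delta)}{an}. \tag{2}
$$

**(F3)** (Bernstein's inequality and Boucheron et al., 2013, Corollary 2.6.) For $m$ functions with $|\phi|\le1$ and $P\phi^2\le s$,
$$
\mathbb E\max_\phi(P-P_n)\phi\le\sqrt{\frac{2s\log m}n}+\frac{\log m}n.
$$

**Lemma 4 (Packing of Nearly Optimal Classifiers).** Let $u\in(0,1]$. Suppose that a finite $G\subseteq\mathcal F$ satisfies $\tilde{\mathcal E}(f)\le u/8$ for all $f\in G$, and $d(f,g)>u$ for all distinct $f,g\in G$. Then $\log|G|\le CV\log^2(2/u)$.

*Proof.* Put $N=|G|$ and $z=(\log N)/V$. We may assume $z\ge1$.

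*Step 1: short lists.* The list $\mathcal L(x)=\{j:\tilde\eta_j(x)\ge u/8\}$ has at most $8/u$ elements. Say that $x$ *separates* $f$ and $g$ if $f(x)$ and $g(x)$ are distinct elements of $\mathcal L(x)$.

If $j\notin\mathcal L(x)$, then for every label $k$,
$$
\tilde\eta_j(x)+\tilde\eta_k(x)\le2\tilde\eta_j(x)+\tilde\Delta_j(x)\le u/4+\tilde\Delta_j(x).
$$
It follows that
$$
d(f,g)\le\mathbb P(X\text{ separates }f,g)+u/4+\tilde{\mathcal E}(f)+\tilde{\mathcal E}(g).
$$
So distinct members of $G$ are separated with probability at least $u/2$.

*Step 2: sampling.* Draw $m=\lceil32\log(N)/u\rceil$ points from $P_X$, and note that $V\le m\le33Vz/u$. By Chernoff's bound, a given pair is separated by fewer than $um/4$ of them with probability at most $e^{-um/16}\le N^{-2}$. We can therefore fix $x_1,\dots,x_m$ such that every pair is separated at $um/4$ or more indices.

*Step 3: counting.* A *cube* of a nonempty $H\subseteq G$ is a set $I\subseteq\{1,\dots,m\}$, with a two-element subset of $\mathcal L(x_i)$ for each $i\in I$, such that $H$ realizes all $2^{|I|}$ choices. The empty cube is allowed. Let $Q(H)$ be the number of cubes. The points of a cube are necessarily distinct and shattered, so $|I|\le V$ and
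$$
Q(G)\le\sum_{i\le V}\binom mi\Big(\frac{64}{u^2}\Big)^i\le\Big(\frac{2112\,e\,z}{u^3}\Big)^V .
$$

We claim that $Q(H)\ge|H|^p$, where $\beta=u^3/512$ and $p=1/\log_2(1/\beta)$. This holds for $|H|=1$. For $|H|\ge2$, draw $f,g\in H$ and an index $i$ independently and uniformly. Then $x_i$ separates $f$ and $g$ with probability at least $u/8$. A list has at most $64/u^2$ ordered pairs. Hence there are an index $i$ and distinct $j,k\in\mathcal L(x_i)$ with $|H_j||H_k|\ge\beta|H|^2$, where $H_j=\{f\in H:f(x_i)=j\}$. In particular, both $H_j$ and $H_k$ have at least $\beta|H|$ elements.

Cubes of $H_j$ or $H_k$ are cubes of $H$ that do not use $i$. A cube common to both gives a further cube of $H$, by adjoining $i$ with the pair $\{j,k\}$. By induction,
$$
Q(H)\ge Q(H_j)+Q(H_k)\ge2(\beta|H|)^p=|H|^p.
$$

Comparing the two bounds on $Q(G)$ gives $z\le\log_2(512/u^3)\log(2112\,ez/u^3)$. With $s=\log(2/u)$, this implies $z\le Cs^2+Cs\sqrt z$, and so $z\le Cs^2$. ∎

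For measurable $D\subseteq\mathcal X$, define
$$
W(D)=\sup_{f\in\mathcal F}\Big\{\tfrac12P(\ell_f\mathbf 1_D)-P_n(\ell_f\mathbf 1_D)\Big\}.
$$

**Lemma 5.** For every fixed $D$, $\ \mathbb E\,W(D)\le C\big(\sqrt{P_X(D)V/n}+V\log K/n\big)$.

*Proof.* First take $D=\mathcal X$. Since $W\le3/2$, we may assume $n\ge V$. Let $u_j=2^{-j}$, and let $J\ge0$ be the least integer with $u_J\le V/n$.

Put $G_0=\{f_0\}$. For $1\le j\le J$, let $G_j$ be a maximal subset of $\{f\in\mathcal F:\tilde{\mathcal E}(f)\le u_j/8\}$ with pairwise distances greater than $u_j$. Lemma 4 gives $\log|G_j|\le CVj^2$.

For $f\in\mathcal F$, let $j(f)$ be the largest $j\in\{1,\dots,J\}$ with $\tilde{\mathcal E}(f)\le u_j/8$, or $0$ if there is none. For $0\le j\le j(f)$, choose $\pi_jf\in G_j$ with $d(f,\pi_jf)\le u_j$. The definitions of $j(f)$ and $J$ give
$$
d(f,\pi_{j(f)}f)\le u_{j(f)}\le16\,\tilde{\mathcal E}(f)+V/n .
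$$
Since $\ell_{f_0}=0$, telescoping yields
$$
W(\mathcal X)\le\sum_{j=1}^J\max_{\phi\in\Phi_j}(P-P_n)\phi+\sup_{f,g\in\mathcal F}\Big\{(P-P_n)(\ell_f-\ell_g)-\frac{d(f,g)}{32}\Big\}+\frac V{32n}.
$$
Here $\Phi_j$ consists of $0$ and the differences $\ell_g-\ell_{g'}$ with $g\in G_j$, $g'\in G_{j-1}$ and $d(g,g')\le3u_j$.

These differences take values in $\{-1,0,1\}$, so their second moments are at most $3u_j$. Also $V/n\le2u_j$ for $j\le J$. By (F3), the $j$th maximum has expectation at most $Cj^2\sqrt{u_jV/n}$. The sum over $j$ is at most $C\sqrt{V/n}$.

For the supremum, apply (2) with $a=1/32$ and $S=e^{4nL}$, and integrate the tail. Its expectation is at most $CL$. Since $L\le2\sqrt{V/n}+V\log K/n$, the case $D=\mathcal X$ follows.

Now let $\mu=P_X(D)$, which we may assume positive. Let $N$ be the number of sample points in $D$. Write $P^D$ for the conditional law given $X\in D$, and $P_N^D$ for the empirical law of those $N$ points. Then
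$$
\tfrac12P(\ell_f\mathbf 1_D)-P_n(\ell_f\mathbf 1_D)\le\frac Nn\Big(\tfrac12P^D\ell_f-P_N^D\ell_f\Big)+\frac12\Big|\mu-\frac Nn\Big|,
$$
where the first term on the right is zero if $N=0$. The classifier $f_0$ is also Bayes for $P^D$. Apply the first case conditionally on $N$, and use $\mathbb E\sqrt N\le\sqrt{n\mu}$ and $\mathbb E|\mu-N/n|\le\sqrt{\mu/n}$. ∎

**Proof of Theorem 2.** NI-ERM satisfies $P_n\ell_{\hat f}\le0$, so $\tilde{\mathcal E}(\hat f)\le2W(\mathcal X)$. Apply Lemmas 5 and 1. ∎

### A.3 Proof of upper bound: Theorem 3

**Lemma 6 (Hedging).** Let $0<\theta\le1/2$. Then $\xi<1$. Consider a problem in $\Pi_{\mathcal F}(\epsilon,\kappa)$ and any classifiers $f,g$, and put $\mu=P_X(f\ne g)$. If $\mu\ge4\theta$ and $\tilde{\mathcal E}(f)+\tilde{\mathcal E}(g)\le h\mu/16$, then $\mathcal E(H_{f,g})\le\epsilon$.

*Proof.* Let $A=(K-1)\lambda$. The definition of $\theta$ gives $1-\epsilon=1/(1+(1-\theta)A)\le2/(A+2)$. Hence $\xi\le A/(A+2)<1$.

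Write $I(x)=\mathbf 1\{f(x)\ne g(x)\}$, $\ p(x)=(1+\xi I(x))/2$ and $w(x)=(\tilde\Delta_{f(x)}(x)+\tilde\Delta_{g(x)}(x))/\kappa$. Let $\bar\Delta(x)$ be the expected clean gap of $H_{f,g}$ at $x$. We claim that
$$
\bar\Delta(x)\le\Big(1-\frac{1+A}{2K}\Big)\mathbf 1\{x\notin\mathcal A_\kappa\}+\frac{A-\xi I(x)}{2K}+w(x). \tag{3}
$$
There are three cases.

- Suppose $x\notin\mathcal A_\kappa$. A clean Bayes label is predicted with probability at least $p/K$. So $\bar\Delta\le1-p/K$, which implies (3).
- Suppose $x\in\mathcal A_\kappa$ and $I=0$. Then $\Delta_{f(x)}\le w$ and $\sum_j\Delta_j\le A$, so $\bar\Delta\le w+A/(2K)$.
- Suppose $x\in\mathcal A_\kappa$ and $I=1$. Two distinct labels have total probability at most one. Hence $\max_j\eta_j\le(1+w)/2$ and $\max_j\tilde\eta_j\le(1+\kappa w)/2$. Every clean gap is therefore at most $\min\{\max_j\eta_j,\max_j\tilde\eta_j/\kappa\}\le(\lambda+w)/2$. Using $\xi(A+2)\le A$,
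$$
\bar\Delta\le(1-p)w+p\,\frac{K-1}K\cdot\frac{\lambda+w}2\le w+\frac{(1+\xi)A}{4K}\le w+\frac{A-\xi}{2K}.
$$

Now integrate (3). Its first coefficient is nonnegative, and $A-(1+A)\epsilon=A(1-\epsilon)\theta$. Thus
$$
\mathcal E(H_{f,g})\le\epsilon+\frac{A(1-\epsilon)}{4K}(2\theta-\mu)+\frac{\tilde{\mathcal E}(f)+\tilde{\mathcal E}(g)}\kappa .
$$
Since $\mu\ge4\theta$ and $A/K\ge\lambda/2$, the middle term is at most $-h\mu/(16\kappa)$. ∎

**Proof of Theorem 3.**

*Step 1: the ambiguous region.* We build a nonrandom set $D$, starting from the empty set. At stage $s$, look for $g_s\in\mathcal F$ such that $U_s=\{g_s\ne f_0\}\setminus D$ satisfies
$$
P_X(U_s)\ge\gamma\qquad\text{and}\qquad P(\ell_{g_s}\mathbf 1_{U_s})\le rP_X(U_s).
$$
If there is one, add $U_s$ to $D$. Otherwise stop.

The process ends after $T_*$ additions, with $T_*\gamma\le\nu:=P_X(D)$. If $T_*\ge1$, the candidate $(f_0,g_*)$ formed from $f_0,g_1,\dots,g_{T_*}$ has $\{g_*\ne f_0\}=D$ and $\tilde{\mathcal E}(g_*)\le r\nu$.

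By the stopping rule, every $f\in\mathcal F$ satisfies
$$
P_X(\{f\ne f_0\}\setminus D)\le\gamma+P(\ell_f\mathbf 1_{D^c})/r. \tag{4}
$$
Noisy gaps are nonnegative, so this implies
$$
P_X(f\ne f_0)\le\nu+\gamma+\tilde{\mathcal E}(f)/r. \tag{5}
$$

*Step 2: a good event.* Consider the functions $\ell_f$, $\ell_g$ and $\mathbf 1\{f\ne g\}$, as $(f,g)$ ranges over candidates of order $T$. By (F1), they have at most $3e^{2(T+1)nL}$ patterns on $2n$ points. Apply (2) with $a=r/4$ and $\delta=2^{-T}V/n$. Its last term is at most $CTL/r$, which is at most $rT\gamma/4$ when $C_0\ge4C$.

So there is an event $\Omega$, of probability at least $1-V/n$, on which for every $T$ all these functions satisfy
$$
|(P-P_n)\phi|\le\frac r4\big(P|\phi|+T\gamma\big). \tag{6}
$$
In particular, (6) holds with $T=1$ for every $\ell_f$ with $f\in\mathcal F$. Note also that $P|\ell_f|\le P_X(f\ne f_0)$ for any classifier $f$.

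*Step 3: on $\Omega$, if $\nu\ge16\theta$, then $(f_0,g_*)$ is accepted.* Here $T_*\ge1$ and $\gamma\le T_*\gamma\le\nu$. By (6), this candidate has
$$
\hat\mu\ge\nu/2\ge\max\{8\theta,T_*\gamma/2\}\qquad\text{and}\qquad P_n\ell_{g_*}\le\tfrac32r\nu.
$$
By (5) and (6),
$$
\hat{\mathcal E}(f_0)=\sup_{f\in\mathcal F}(-P_n\ell_f)\le\sup_{f\in\mathcal F}\Big\{-\tilde{\mathcal E}(f)+\frac r4\Big(\nu+2\gamma+\frac{\tilde{\mathcal E}(f)}r\Big)\Big\}\le\tfrac34r\nu .
$$
Hence $\hat{\mathcal E}(f_0)+\hat{\mathcal E}(g_*)=2\hat{\mathcal E}(f_0)+P_n\ell_{g_*}\le3r\nu\le6r\hat\mu$, as required.

*Step 4: on $\Omega$, if the rule hedges, its excess risk is at most $\epsilon$.* Let $(f,g)$ be the selected candidate, of order $T$. Let $\hat\mu$ and $\mu$ be its empirical and true disagreement masses.

We have $\nu\le2\hat\mu$. If $\nu\ge16\theta$, this follows from Step 3 and the maximality of $\hat\mu$. Otherwise it follows from $\hat\mu\ge8\theta$.

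Acceptance gives $T\gamma\le2\hat\mu$, so (6) yields $\hat\mu/2\le\mu\le2\hat\mu$. In particular $\mu\ge4\theta$. By (5) and the triangle inequality,
$$
P_X(f\ne f_0)\le4\hat\mu+\tilde{\mathcal E}(f)/r,\qquad P_X(g\ne f_0)\le6\hat\mu+\tilde{\mathcal E}(f)/r .
$$
Since $f_0\in\mathcal F$, we have $P_n\ell_f+P_n\ell_g\le\hat{\mathcal E}(f)+\hat{\mathcal E}(g)\le6r\hat\mu$. Applying (6) once more,
$$
\tilde{\mathcal E}(f)+\tilde{\mathcal E}(g)\le6r\hat\mu+\frac r4\Big(14\hat\mu+\frac{2\tilde{\mathcal E}(f)}r\Big).
$$
Rearranging gives $\tilde{\mathcal E}(f)+\tilde{\mathcal E}(g)\le19r\hat\mu\le38r\mu\le h\mu/16$. Acceptance also forces $\theta\le1/8$, so Lemma 6 applies.

*Step 5: conclusion.* Every predictor has excess risk at most $\epsilon+1/\kappa$, and we use this bound outside $\Omega$. On $\Omega$, the rule returns the NI-ERM classifier $\hat f_{\rm ERM}$ only if $\nu<16\theta$. By Step 4 and Lemma 1,
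$$
\mathbb E\,\mathcal E(\hat f)\le\epsilon+\frac V{\kappa n}+\frac{\mathbf 1\{\nu<16\theta\}}\kappa\,\mathbb E\,\tilde{\mathcal E}(\hat f_{\rm ERM}).
$$

We have $\tilde{\mathcal E}(\hat f_{\rm ERM})\le2W(D)+2W(D^c)$. If $\nu<16\theta$, Lemma 5 gives $\mathbb E\,W(D)\le C(\sqrt{\theta V/n}+L)$.

For $\phi=\ell_f\mathbf 1_{D^c}$, inequality (4) gives $P|\phi|\le\gamma+P\phi/r$. Apply (2) with $a=r/2$ and integrate the tail to obtain
$$
\mathbb E\,W(D^c)\le r\gamma/2+CL/r\le CL/h.
$$
Since $V/n\le L\le L/h$, the theorem follows. ∎

### A.4 Proof of Theorem 4

*Upper bounds.* Every clean gap is at most $\min\{1,1/\mathcal M\}$. The margin condition and the layer-cake formula give
$$
\mathbb E\min\{1,1/\mathcal M\}\le\int_0^1\min\{1,\epsilon+C_\alpha y^{-\alpha}\}\,dy=\epsilon+\Gamma .
$$
So uniform guessing has excess risk at most $\frac{K-1}K(\epsilon+\Gamma)$.

For NI-ERM and $n\ge V$, Lemma 1 and Theorem 2 give
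$$
\mathbb E\,\mathcal E(\hat f)\le\epsilon+C_\alpha\kappa^\alpha+\frac{C(1+\log K)}{\kappa}\sqrt{\frac Vn}
$$
for every $\kappa>0$. Take $\kappa=(V/n)^{1/(2+2\alpha)}$.

*Lower bounds.* We use block constructions with bad mass $\epsilon$, all of it in $B_0$. Index the remaining mass by $s\in(0,1-\epsilon]$. The margin condition holds provided the RSS at each index $s$ is at least $(s/C_\alpha)^{1/\alpha}$.

For (a), take $v=0$ and $B_0$ as in the proof of Theorem 1(a). Let the parameter $y$ of the good types be a nonnegative step function of $s$ lying below $\min\{1,(C_\alpha/s)^{1/\alpha}\}$. Then $\sigma$ can be made arbitrarily close to $\Gamma$. Lemmas 2 and 3 give the lower bound $\frac{K-1}K(\epsilon+\Gamma)$.

For (b), use $\mathcal F_V$ and fix $\mu>0$ with $\epsilon\le(K-1)(\Gamma-2\mu)$. Assign the indices $s>\mu$ to good types of $B_0$ as above, with $\sigma\ge\Gamma-2\mu$. Lemma 3 gives $m_0=\epsilon$.

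Let $p=c(V/n)^{\alpha/(2+2\alpha)}$ and $\kappa_0=(p/C_\alpha)^{1/\alpha}$, where $0<c\le\min\{\mu,C_\alpha\}$. Then $p\le\mu$ and $\kappa_0\le1$. Give each block $t\ge1$ two types.

- The first has mass $p/V$, with $\eta=e_{b_t}$ and $\tilde\eta=\frac{1+\kappa_0}2e_{b_t}+\frac{1-\kappa_0}2e_{3-b_t}$. Its RSS is $\kappa_0$, and these types take the indices $s\le p$.
- The second has mass $(\mu-p)/V$, with $\eta=\mathbf u$ and $\tilde\eta=(e_1+e_2)/2$. Its RSS is infinite, and these types take the indices $p<s\le\mu$.

The margin condition holds, and $\mathcal F_V$ contains a noisy Bayes classifier. In the notation of Lemma 2, $m_1=0$, $w=p$, and
$$
a=\frac{p\kappa_0}\mu=\frac{c^{1+1/\alpha}}{\mu\,C_\alpha^{1/\alpha}}\sqrt{\frac Vn}.
$$
This is at most $\sqrt{V/(8n\mu)}$ once $c$ is small enough in terms of $\mu$, $\alpha$ and $C_\alpha$. Lemma 2 then gives $\mathfrak R_n'(\mathcal F_V)\ge\epsilon+p/4$. ∎
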